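# A SHARP SERIES TEST FOR THE ESTIMATION OF THE MINKOWSKI CONTENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far standardness can be weakened when the Minkowski content $L_0(G)$ of the boundary of a set $G\subset(0,1)^d$, $d\ge2$, is estimated from uniform points labelled as inside or outside $G$. We assume that $L_0(G)$ exists and is finite, and that every ball centred on the boundary meets both $G$ and its complement in positive volume. Let $\omega(r)$ be the least proportion that either of them occupies in such a ball of radius $r$. We prove that divergence of $\sum_k\omega(2^{-k})^{1-1/d}$ forces $L_0(G)$ to equal the perimeter. The estimator of Cuevas, Fraiman and Györfi is then strongly consistent whenever its smoothing parameter satisfies $\epsilon_n\to0$ and $n\epsilon_n^d\to\infty$. No estimator can improve the exponent: for nondecreasing $\Phi\ge0$, consistent estimation on the class $\sum_k\Phi(\omega(2^{-k}))=\infty$ is possible if and only if $\Phi(t)=O(t^{1-1/d})$. For hypographs of continuous functions, with $d\ge3$, the critical exponent is $1-1/(d-1)$. Finally, if the smoothing parameter also satisfies $n\epsilon_n^d=O((\log n)^{d/(d-1)})$, the lower limit of the estimator is almost surely the perimeter, whatever the content. This power of the logarithm cannot be increased.

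**Mathematics Subject Classification.** 62G05, 62G20, 28A75.

*Keywords and phrases.* Minkowski content, perimeter, standardness, nonparametric set estimation, lower bounds.

## 1. Introduction

*The problem and the sampling model.* Let $G\subset[0,1]^d$, $d\ge2$. We observe independent uniform points $Z_1,\dots,Z_n$ of the cube with their labels $Y_i=\mathbb I_G(Z_i)$. The quantity to be estimated is the Minkowski content
$$L_0(G)=\lim_{r\to0}\frac{|B(\partial G,r)|}{2r},$$
where $|A|$ is the volume of $A$ and $B(A,r)$ is its closed $r$-neighbourhood.

A piece of boundary can be detected only if there is enough volume on both sides of it. This is measured by
$$\theta(x,r)=\frac{\min\{|B(x,r)\cap G|,\ |B(x,r)\setminus G|\}}{|B(x,r)|},\qquad \omega(r)=\min_{x\in\partial G}\theta(x,r).$$
The set is *doubly standard* if $\inf_{r\le1}\omega(r)>0$. Cuevas, Fraiman and Rodríguez-Casal [5] obtained consistency under this assumption. Cuevas, Fraiman and Györfi [4] introduced a nearest neighbour estimator $L_n$ and proved its $L_2$-consistency when standardness fails only on a negligible part of the boundary. They asked whether this shape condition can be removed, and whether the convergence is almost sure. Here we ask how fast $\omega(r)$ may tend to zero before consistent estimation becomes impossible.

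*Related work.* García Trillos, Slepčev and von Brecht [9] showed that a graph cut estimates the De Giorgi perimeter $\mathrm{Per}(G)$ consistently for every set of finite perimeter. This gives an estimator of $L_0(G)$ when the two quantities agree. The usual tool for identifying a Minkowski content is the theorem of Ambrosio, Fusco and Pallara [2, Thm. 2.104]; see also Ambrosio, Colesanti and Villa [1]. It requires a density lower bound that does not degenerate as $r\to0$. Kiderlen and Rataj [10] extend it to lower-dimensional structuring elements and give sets of finite perimeter with no outer Minkowski content. On the statistical side, Cholaquidis, Moreno and Pateiro-López [3] prove that standardness cannot be decided from a sample.

*The results.* Under the standing assumptions below, we obtain three sharp thresholds.

1. If $\sum_k\omega(2^{-k})^{1-1/d}=\infty$, then $L_0(G)=\mathrm{Per}(G)$ (Theorem 2.1). For instance, $\omega(r)\ge c(\log(1/r))^{-d/(d-1)}$ for small $r$ suffices. No monotone lower bound with a convergent series does (Corollary 3.4).
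2. The class defined by $\sum_k\Phi(\omega(2^{-k}))=\infty$, with $\Phi\ge0$ nondecreasing, admits a consistent estimator if and only if $\Phi(t)=O(t^{1-1/d})$ (Theorem 4.1).
3. Suppose that $\epsilon_n\to0$ and that $\lambda_n=n\epsilon_n^d$ increases to infinity. Then $L_n$ is consistent for some set with $L_0(G)\neq\mathrm{Per}(G)$ if and only if $\sum_n n^{-1}\lambda_n^{-(1-1/d)}<\infty$ (Theorem 4.2).

For hypographs in dimension $d\ge3$, all three statements hold with $1-1/(d-1)$ in place of $1-1/d$. The first statement is the core of the paper. It follows from a Hardy-type inequality which prevents the same piece of perimeter from being used at many scales.

As by-products, $L_n$ is strongly consistent under the hypotheses of [4], and no estimator is universally consistent. Our examples also show that a sufficient condition stated in [4, Prop. 2.1(b)] is incorrect. The main theorem of [4] is not affected.

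*Notation.* We write $b_m$ for the volume of the unit ball of $\mathbb R^m$, and $x=(x',x_d)$ for points of $\mathbb R^d$. A set is *$s$-separated* if its points are at mutual distances greater than $s$. We let $P(z)$ be a nearest point to $z$ on $\partial G$. It is unique almost everywhere and measurable [4, Sect. 2.2]. The letters $c,C$ denote positive constants that may change from line to line.

*Standing assumptions.* Let $\mathcal G_d$ be the class of Borel sets $G$ such that $\bar G\subset(0,1)^d$, $|G|>0$, $L_0(G)$ exists and is finite, and $\theta(x,r)>0$ for all $x\in\partial G$ and $r>0$. These are the general assumptions of [4]. For $d\ge3$, let $\mathcal G_{d-1}$ consist of those members of $\mathcal G_d$ that are *hypographs*,
$$G=\{(x',y):\ x'\in[1/4,3/4]^{d-1},\ 1/4\le y\le f(x')\},$$
with $f$ continuous and $1/4<f<1$. We treat both classes together as $\mathcal G_m$. Throughout,
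$$m\in\{d,d-1\},\qquad m\ge2,\qquad q=1-1/m.$$

## 2. The series test. The estimator

Section 2.1 collects the facts on perimeter that we use. In Section 2.2 we introduce the test and prove the main geometric theorem. The estimator is recalled in Section 2.3.

### 2.1. Some facts on sets of finite perimeter

The perimeter of a bounded Borel set $G$ is the total mass of the variation measure $\nu=|D\mathbb I_G|$. It is lower semicontinuous under convergence in measure. The indicator $\mathbb I_G$ agrees outside $B(\partial G,r)$ with a $1/(2r)$-Lipschitz function with values in $[0,1]$. Hence
$$\mathrm{Per}(G)\le\liminf_{r\to0}\frac{|B(\partial G,r)|}{2r}.\tag{2.1}$$
When $\mathrm{Per}(G)<\infty$, the following classical facts hold in every dimension $d\geq 2$.

**(F1)** For every $\sigma>0$ there is a compact $K\subset\partial G$ such that $\nu(\mathbb R^d\setminus K)\le\sigma$, $|B(K,r)|/2r\to\nu(K)$, and $\theta(\cdot,r)\ge1/4$ on $K$ for all small $r$.

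Indeed, $\nu$ is the area measure on a countably rectifiable set at whose points $G$ has density $1/2$ [2, Thms. 3.59 and 3.61]. By Egorov's theorem we may take for $K$ a compact rectifiable subset on which the density converges uniformly. The Minkowski content of such a set is its area [7, 3.2.39].

**(F2)** (Relative isoperimetric inequality [13, Prop. 12.37].) For every ball,
$$\nu(B(x,r))\ge c_d\,\theta(x,r)^{1-1/d}r^{d-1}.$$

**(F3)** (Slicing [2, Thm. 3.103], [13, Thm. 18.11].) On almost every line parallel to a given unit vector $e$, the function $\mathbb I_G$ agrees almost everywhere with a step function. The number of its jumps has integral at most $\mathrm{Per}(G)$ over $e^\perp$. The sections $G_y=\{x':(x',y)\in G\}$ satisfy $\int\mathrm{Per}(G_y)\,dy\le\mathrm{Per}(G)$.

### 2.2. The test and its geometric meaning

A single cusp can make $\omega$ very small. Following [4], we therefore allow an exceptional set, measured through the projection $P$. For $\eta>0$ put
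$$\omega_\eta(r)=\max\big\{t\in[0,1/2]:\ |\{z\in B(\partial G,r):\theta(P(z),r)<t\}|\le\eta r\big\}.$$
Clearly $\omega_\eta\ge\omega>0$. We say that $G\in\mathcal G_m$ *passes the series test* if
$$\sum_{k\ge1}\omega_\eta(2^{-k})^{q}=\infty\quad\text{for every }\eta>0.\tag{2.2}$$
This holds in particular when $\sum_k\omega(2^{-k})^q=\infty$.

Write $\underline\theta(x)=\inf_{0<r\le1}\theta(x,r)$. The shape condition of [4] is
$$|\{z\in B(\partial G,r_n):\underline\theta(P(z))\le\gamma_n\}|=o(r_n)\quad\text{whenever }r_n,\gamma_n\to0.\tag{2.3}$$
It implies (2.2), because if $\omega_\eta(r_n)\to0$ along some sequence $r_n\to0$, then (2.3) fails with $\gamma_n=2\omega_\eta(r_n)$.

**Theorem 2.1.** *For $G\in\mathcal G_m$ the following are equivalent.*

*(a) $G$ passes the series test (2.2).*

*(b) $L_0(G)=\mathrm{Per}(G)$.*

*(c) For every $\eta>0$, we have $\omega_\eta(r)\ge2^{-d-2}$ for all small $r$.*

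Thus standardness cannot deteriorate slowly on a substantial part of the boundary. Either all the functions $\omega_\eta$ stay away from zero, or one of them decays fast enough for its series to converge.

The proof needs two lemmas in $\mathbb R^m$. Let $A\subset\mathbb R^m$ be a bounded Borel set of finite perimeter. Let $A(z)$ be whichever of $A$ and $\mathbb R^m\setminus A$ contains $z$. Define the *thickness* at $z$ by
$$\rho(z)=\inf\{s>0:\ |A(z)\cap B(z,s)|\le|B(z,s)|/4\},\qquad\inf\emptyset=\infty.$$
The first lemma uses the averaging over directions of Davies's Hardy inequality [6, Sect. 1.5]. The comparison with volume is as in Frank and Larson [8, Lemma 1].

**Lemma 2.2.** $\displaystyle\int_{\mathbb R^m}\frac{dz}{\rho(z)}\le4\,\mathrm{Per}(A)$.

*Proof.* For a unit vector $e$, let $\ell^+(z,e)$ be the supremum of those $s\ge0$ for which $z+te\in A(z)$ for almost all $t\in(0,s)$. Put $\ell(z,e)=\ell^+(z,e)+\ell^+(z,-e)$.

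On a line as in (F3), $\ell(z,e)$ is almost everywhere the length of the interval of constancy containing $z$. The integral of $1/\ell$ along the line is therefore the number of bounded intervals of constancy, which is at most the number of jumps. Hence $\int dz/\ell(z,e)\le\mathrm{Per}(A)$ for every $e$.

Suppose that $|A(z)\cap B(z,s)|\le|B(z,s)|/4$. By polar coordinates, $\ell^+(z,e)\ge s$ for at most a quarter of the directions. So $\ell(z,e)<2s$ for at least half of them, and the average of $1/\ell(z,e)$ over $e$ is at least $1/(4s)$. This average is thus at least $1/(4\rho(z))$. Integration in $z$ completes the proof. □

Put $\beta=2^{-m-2}b_m$. For $s,h>0$, call $x$ an *$(s,h)$-sparse point* of $A$ if, for $E=A$ or for $E=\mathbb R^m\setminus A$,
$$|E\cap B(x,s)|\ge\beta h^m\quad\text{and}\quad|E\cap B(x,3s)|\le\beta s^m.$$
By the isoperimetric inequality, such a point has perimeter of order at least $h^{m-1}$ nearby. The next lemma says that these contributions can be added over scales, although the balls at different scales may overlap.

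**Lemma 2.3.** *Let $J\subset\mathbb N$, and let $s_k,h_k>0$, $k\in J$, satisfy $h_j\le2^{-(j-k)/2}h_k$ for $k<j$. Suppose that for each $k\in J$ there is a $4s_k$-separated set of $N_k$ points that are $(s_k,h_k)$-sparse. Then*
$$\beta\sum_{k\in J}N_kh_k^{m-1}\le28\,\mathrm{Per}(A).$$

*Proof.* Let $w_h(t)=h^{-1}\min\{1,(h/t)^m\}$, a nonincreasing function of $t$. We claim that every $(s,h)$-sparse point $x$ satisfies
$$\int_{B(x,2s)}w_h(\rho(z))\,dz\ge\beta h^{m-1}.\tag{2.4}$$

Note that $h\le s$. Put $V(a)=|E\cap B(x,s+a)|$, and let $a$ be the first of the numbers $h,2h,4h,\dots$ such that $V(2a)\le b_ma^m/4$. The member of this sequence lying in $(s/2,s]$ has that property, so $a$ exists and $a\le s$. Moreover $V(a)\ge\beta a^m$. This follows from sparseness if $a=h$, and from the minimality of $a$ otherwise.

For $z\in E\cap B(x,s+a)$ we have $|E\cap B(z,a)|\le V(2a)$, and so $\rho(z)\le a$. The integral in (2.4) is therefore at least $V(a)w_h(a)\ge\beta h^{m-1}$, as claimed.

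Since $m\ge2$, we have $t\,w_h(t)\le\min\{t/h,h/t\}$. The geometric decay of $h_k$ gives
$$\sum_{k\in J}w_{h_k}(t)\le\frac{2}{1-2^{-1/2}}\cdot\frac1t\le\frac7t.$$
For fixed $k$ the balls in (2.4) are disjoint. Summing over the points and over $k$, we get $\beta\sum_kN_kh_k^{m-1}\le7\int dz/\rho(z)$. Now apply Lemma 2.2. □

The next proposition bounds the volume of the region where both $G$ and its complement are visible.

**Proposition 2.4.** *Let $G\subset\mathbb R^d$ be a bounded Borel set of finite perimeter. If $m=d-1$, assume also that it is a hypograph. Let $0<r_{k+1}\le r_k/2$ and $t_k\in(0,1]$, with $\sum_kt_k^q=\infty$. Then*
$$\liminf_{k\to\infty}\frac{|\{z:\theta(z,r_k)\ge t_k\}|}{2r_k}\le\mathrm{Per}(G).$$

*Proof.* Write $A_k=\{z:\theta(z,r_k)\ge t_k\}$. If the conclusion fails, there are $\alpha\in(0,1)$ and $\delta>0$ such that
$$|A_k|\ge2(1+\alpha)r_k\mathrm{Per}(G)+2\delta r_k\quad\text{for all large }k.\tag{2.5}$$
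Put $s_k=\alpha r_k/7$ and $\tau=\min\{4^{-d},\beta/(6^db_d)\}$.

*Step 1: many points at every scale.* We show that there are $c_0>0$ and $k_0$ such that, for each $k\ge k_0$, some $12s_k$-separated set $X_k$ satisfies
$$\#X_k\ge c_0s_k^{1-d},\qquad\theta(x,s_k)\ge2^{-d}t_k\ \text{ and }\ \theta(x,6s_k)\le\tau\quad(x\in X_k).\tag{2.6}$$

Let $z\in A_k$. By Fubini's theorem, the proportion of $G$ in $B(x,s_k)$, averaged over $x\in B(z,r_k+s_k)$, is at least $2^{-d}t_k$. The same holds for the complement. By continuity, some $x$ in this ball has $\theta(x,s_k)\ge2^{-d}t_k$.

Take $K$ from (F1), with $\sigma$ to be chosen, and let
$$F_k=\{x\notin B(K,6s_k):\ \theta(x,s_k)\ge2^{-d}t_k\}.$$
We have just shown that $A_k\subset B(K,(1+\alpha)r_k)\cup B(F_k,2r_k)$. By (2.5), $|B(F_k,2r_k)|\ge\delta r_k$ for large $k$.

Choose a maximal $12s_k$-separated subset of $F_k$. The balls of radius $4r_k$ about its points cover $B(F_k,2r_k)$. It therefore has at least $2c_0s_k^{1-d}$ points, where $c_0$ depends on $\alpha,\delta,d$ but not on $\sigma$.

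The balls of radius $6s_k$ about these points are disjoint and miss $K$. By (F2), at most $C_d\sigma s_k^{1-d}$ of the points have $\theta(x,6s_k)>\tau$. Choose $\sigma=c_0/C_d$ and discard those points. This proves (2.6).

Define $h_k$ by $\beta h_k^m=2^{-d-1}b_dt_ks_k^m$. By (2.6), for each $x\in X_k$ one of the sets $E=G$, $E=\mathbb R^d\setminus G$ satisfies
$$|E\cap B(x,s_k)|\ge2\beta h_k^ms_k^{d-m},\qquad|E\cap B(x,6s_k)|\le\beta s_k^d.\tag{2.7}$$

*Step 2: selection of scales.* Let $J$ be the set of $k\ge k_0$ such that $2^{-j}t_j\le2^{-k}t_k$ for all $j>k$. For any $k\ge k_0$, an index $j\ge k$ maximizing $2^{-j}t_j$ belongs to $J$ and satisfies $t_k\le2^{k-j}t_j$. Hence
$$\sum_{j\in J}t_j^q\ge(1-2^{-q})\sum_{k\ge k_0}t_k^q=\infty.\tag{2.8}$$
For $k<j$ in $J$ we have $h_j/h_k\le2^{(j-k)(1/m-1)}\le2^{-(j-k)/2}$, as Lemma 2.3 requires.

*Step 3: the case $m=d$.* By (2.7), the points of $X_k$ are $(s_k,h_k)$-sparse for $G$. Since $\#X_k\,h_k^{d-1}\ge ct_k^q$, Lemma 2.3 contradicts (2.8).

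*Step 4: the case $m=d-1$.* We may take $k_0$ as large as we please in Steps 1 and 2. Let $x\in X_k$ and $s=s_k$.

First, $x_d>1/4+3s$. Otherwise $G$ would agree in $B(x,6s)$ with the cube $[1/4,3/4]^d$. Since $B(x,s)$ contains a boundary point, this would give $\theta(x,6s)\ge2^{-d}(5/6)^d>\tau$. It follows that the sections $G_y$ decrease with $y$ on $[x_d-3s,x_d+3s]$.

Put $I_x=[x_d-2s,x_d-s]$ if $E=G$ in (2.7), and $I_x=[x_d+s,x_d+2s]$ otherwise. Let $y\in I_x$. The section $E_y$ contains all sections of $E$ at heights in $[x_d-s,x_d+s]$. It is contained in all those at heights in $[x_d-3s,x_d-2s]$ in the first case, and in $[x_d+2s,x_d+3s]$ in the second. Therefore
$$2s\,|E_y\cap B(x',s)|\ge|E\cap B(x,s)|,\qquad s\,|E_y\cap B(x',3s)|\le|E\cap B(x,6s)|.$$
By (2.7), $x'$ is an $(s_k,h_k)$-sparse point of $G_y\subset\mathbb R^m$.

Let $N_k(y)$ be the number of $x\in X_k$ with $y\in I_x$. The heights of these points differ by at most $4s_k$, so their projections $x'$ are $4s_k$-separated. Apply Lemma 2.3 to $G_y$ and integrate in $y$. By (F3),
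$$\beta\sum_{k\in J}s_k\,\#X_k\,h_k^{d-2}\le28\,\mathrm{Per}(G).$$
The $k$th term is at least $ct_k^q$, which again contradicts (2.8). □

*Proof of Theorem 2.1.* (a)⇒(b). Fix $\alpha\in(0,1/4)$ and $\eta>0$. Let $r=2^{-k}$ and $R=r/\alpha$. Call $x\in\partial G$ *good* if $\theta(x,r)\ge\omega_\eta(r)$. Let $F$ be the set of boundary points with no good point within distance $2r$.

If $x\in F$ and $z\in B(x,r)$, then $P(z)$ is not good. By the definition of $\omega_\eta$, a maximal $2r$-separated set $X\subset F$ therefore has at most $\eta r^{1-d}/b_d$ points.

Let $z\in B(\partial G,R-3r)$. If $P(z)\in F$, then $z\in B(X,R)$. Otherwise $B(z,R)$ contains $B(x,r)$ for some good $x$. Thus
$$|B(\partial G,(1-3\alpha)R)|\le|\{z:\theta(z,R)\ge\alpha^d\omega_\eta(r)\}|+\eta\alpha^{1-d}R.$$
Proposition 2.4 gives $(1-3\alpha)L_0(G)\le\mathrm{Per}(G)+\eta\alpha^{1-d}/2$. Let $\eta\to0$, then $\alpha\to0$, and use (2.1).

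(b)⇒(c). Take $K$ from (F1) with $\sigma=6^{-d}\eta$. By (b), the set $B(\partial G,r/4)\setminus B(K,r/4)$ has volume at most $\sigma r$ for small $r$. It contains the disjoint balls of radius $r/4$ centred at a maximal $r/2$-separated subset of $F=\partial G\setminus B(K,r/2)$. Enlarged six times, these balls cover $B(F,r)$. So $|B(F,r)|\le\eta r$.

For $z\in B(\partial G,r)\setminus B(F,r)$, the ball $B(P(z),r)$ contains a ball of radius $r/2$ centred on $K$. Hence $\theta(P(z),r)\ge2^{-d-2}$ for small $r$.

The implication (c)⇒(a) is immediate. □

### 2.3. The estimator

The estimator of [4] counts the sample points that have a close neighbour with the other label:
$$L_n=\frac1{2n\epsilon_n}\,\#\{i\le n:\ \|Z_i-Z_j\|\le\epsilon_n\text{ and }Y_j\ne Y_i\text{ for some }j\le n\}.$$
We always assume that
$$\epsilon_n\to0,\qquad\lambda_n:=n\epsilon_n^d\to\infty.\tag{2.9}$$
In particular, $n\epsilon_n\ge\sqrt n$ for large $n$. As observed in [4],
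$$L_n\le L_{1n}:=\frac{\#\{i\le n:Z_i\in B(\partial G,\epsilon_n)\}}{2n\epsilon_n}.$$
The numerator is binomial, with mean asymptotic to $2n\epsilon_nL_0(G)$. Hence $L_{1n}\to L_0(G)$ in $L_2$. By the Chernoff bounds and the Borel–Cantelli lemma, the convergence is also almost sure.

## 3. Consistency

With Theorem 2.1 in hand, consistency requires only a covering argument.

**Theorem 3.1.** *Let $G\in\mathcal G_m$ and assume (2.9). Then, almost surely,*
$$\mathrm{Per}(G)\le\liminf_nL_n\le\limsup_nL_n\le L_0(G).$$
*If $G$ passes the series test, and in particular if it satisfies (2.3), then $L_n\to L_0(G)$ almost surely and in $L_2$.*

**Lemma 3.2.** *Let $G\in\mathcal G_d$ and assume (2.9). Let $K\subset\partial G$ be compact and nonempty, with $|B(K,r)|/2r\to M$, and put $w(r)=\min_{x\in K}\theta(x,r)$. Suppose that for every $\alpha\in(0,1)$,*
$$\min\{\lambda_n,n^{1/4}\}\,w(\alpha\epsilon_n)\to\infty.$$
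*Then $\liminf_nL_n\ge M$ almost surely.*

*Proof.* Fix $\alpha\in(0,1/4)$, and write $\epsilon=\epsilon_n$ and $w=w(\alpha\epsilon)$. Constants may depend on $\alpha$ and $G$. Let $x_1,\dots,x_N$ be a maximal $2\alpha\epsilon$-separated subset of $K$. Then $N\le C\epsilon^{1-d}$. Call $j$ *bad* if $B(x_j,\alpha\epsilon)$ does not contain sample points of both labels.

The $2N$ sets $B(x_j,\alpha\epsilon)\cap G$ and $B(x_j,\alpha\epsilon)\setminus G$ are disjoint, and each has volume at least $cw\epsilon^d$. If at least $\alpha\epsilon^{1-d}$ indices are bad, then some union of these sets, of volume at least $cw\epsilon$, contains no sample point. This has probability at most $4^Ne^{-cn\epsilon w}$.

For $S\subset\{1,\dots,N\}$ put $U_S=\bigcup_{j\in S}B(x_j,(1-\alpha)\epsilon)$. We have $|U_S|\le C\epsilon$. By the Chernoff bound, the probability that some $U_S$ contains fewer than $n|U_S|-\alpha n\epsilon$ sample points is at most $2^Ne^{-cn\epsilon}$.

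By hypothesis, $N=o(n\epsilon w)$ and $n\epsilon w\ge n^{1/4}$ for large $n$. Both probabilities are therefore summable. Almost surely, neither event occurs for large $n$.

Now let $S$ be the set of indices that are not bad. Every sample point in $U_S$ is counted by $L_n$. The $N$ balls $B(x_j,(1-\alpha)\epsilon)$ cover $B(K,(1-3\alpha)\epsilon)$. Hence, eventually,
$$2\epsilon L_n\ge|B(K,(1-3\alpha)\epsilon)|-(b_d+1)\alpha\epsilon.$$
Divide by $2\epsilon$, let $n\to\infty$, and then let $\alpha\to0$ along a sequence. □

*Proof of Theorem 3.1.* The upper bound follows from $L_n\le L_{1n}$. For the lower bound, apply Lemma 3.2 to the sets $K$ of (F1) and let $\sigma\to0$. Under the test the two bounds coincide, by Theorem 2.1. Convergence in $L_2$ follows because $L_n^2\le L_{1n}^2$ and the latter sequence is uniformly integrable. □

### 3.1. Examples

The first example passes the test but violates (2.3). The other two fail the test by as little as we wish, and will give the lower bounds. All are built on the cube $H=[1/4,3/4]^d$, whose upper face we call the *roof*.

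*The dusty roof.* For $j\ge4$ put $\ell_j=2^{-4^j}$ and $h_j=4^{-j}\ell_j$. Layer $j$ consists of closed balls of radius $h_j/j$, centred at height $h_j$ above the points of a grid of mesh $\ell_j$ in the roof. Let $G$ be the union of $H$ and all the layers. Let $H_k$ be the union of $H$ and the layers $j\le k$.

Layer $j$ has perimeter $O(4^{-j})$, so $\mathrm{Per}(H_k)\to\mathrm{Per}(G)$. Fix $\alpha>0$. If $h_j\le\alpha r$, layer $j$ lies within $2\alpha r$ of the roof. Otherwise the $r$-neighbourhood of its boundary has volume at most $C_\alpha r(h_j/\ell_j)^{d-1}$. Thus
$$|B(\partial G,r)|\le|B(\partial H_k,(1+2\alpha)r)|+C_\alpha4^{-k}r.$$
Divide by $2r$ and let $r\to0$, $k\to\infty$ and $\alpha\to0$, in this order. With (2.1) this gives $L_0(G)=\mathrm{Per}(G)$, so $G$ passes the test.

Now let $r_j=8^j\ell_j$, which is $o(h_{j-1})$. A point at height $y\in[r_j/2,r_j]$ above the roof is within $y-h_j+O(2^{-j}h_j)$ of a centre of layer $j$. For large $j$ it therefore projects onto that layer, where $\theta(x,h_j/4)\le(4/j)^d$. These points have volume $cr_j$, so (2.3) fails.

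*Boxes and towers.* We refine the "many-many-boxes" of [4] by filling each box with a fine lattice of small grains. It is known that countable sets can carry Minkowski content [2, Ex. 2.103]. The use of power-law spacings to make the limit exist is suggested by the one-dimensional theory of Lapidus and Pomerance [11].

Let $v$ be the centre of the roof. For $i\ge9$ consider the disjoint cubes
$$Q_i=v+[1/i,\ 1/i+i^{-2}]\times[0,i^{-2}]^{d-1}.$$
They stand on the roof and accumulate only at $v$. Divide $Q_i$ into cubic *cells* of side $s_i=i^{1-2d}$. Note that $|Q_i|=s_i/i$.

Let $u=(u_k)_{k\ge4}$ be a sequence such that
$$1/8\ge u_4\ge u_5\ge\dots>0,\qquad\sum_ku_k^{m-1}<\infty.\tag{3.1}$$
For $2^{k-1}<i\le2^k$ put $a_i=u_ks_i$. The *grains* of $Q_i$ and their *cores* are defined as follows.

* If $m=d$, the centre $p$ of each cell is a core. Its grain is the box $p+[-a_i,a_i]^d$.
* If $m=d-1$, the axis of each vertical column of cells is a core. Its grain is a tower about this axis, of the same height as $Q_i$. The tower is the convex hull of two horizontal $(d-1)$-cubes with sides parallel to the coordinate axes, one of side $4a_i$ at the bottom and one of side $2a_i$ at the top.

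Let $G^u$ be the union of $H$ and all the grains. It is compact, and for $m=d-1$ it is the hypograph of a continuous function. The *truncation* $G^u_k$ is the union of $H$ and the grains with $i\le2^k$. It is a polyhedron with Lipschitz boundary. Hence it belongs to $\mathcal G_m$, is doubly standard, and has content equal to its perimeter.

The following properties are immediate from the construction.

**(P1)** In each cell of $Q_i$, the grain occupies a convex set of relative volume between $(a_i/s_i)^m$ and $(4a_i/s_i)^m\le1/4$.

**(P2)** A grain of $Q_i$ is at distance at least $s_i/4$ from all other grains, and also from $H$ if $m=d$.

**(P3)** A grain of $Q_i$ is convex and contains a ball of radius $a_i$. Its boundary is within Hausdorff distance $2da_i$ of its core.

Finally, let $\psi(t)$ be the volume of $B(0,t)\cap[-1/2,1/2]^m$ in $\mathbb R^m$. Put
$$\phi(t)=t^{-2d}\psi(t^{2d-1}),\qquad\kappa=\frac12\int_0^\infty\phi(t)\,dt.$$
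The function $\phi$ is continuous and bounded by $C\min\{1,t^{-2}\}$, so $0<\kappa<\infty$. This constant does not depend on $u$.

**Proposition 3.3.** *Let $u$ satisfy (3.1). Then $G=G^u$ belongs to $\mathcal G_m$ and has the following properties.*

*(a) $\underline\theta(x)>0$ for every $x\in\partial G$. Moreover, $\omega(r)\ge c_*u_k^m$ for $k\ge 4$ and $2^{-k}\le r\le1$, where $c_*\in(0,1]$ depends only on $d$.*

*(b) $L_0(G)=\kappa+\lim_kL_0(G^u_k)\ge\kappa+\mathrm{Per}(G)$.*

*Proof.* (a) Let $x\in\partial G$ and $r\le1$. We first show that $|B(x,r)\setminus G|\ge cr^d$. If $x$ is below the roof, $G$ lies on one side of a hyperplane through $x$, and the bound is clear. Otherwise put $r'=r/(16d)$ and consider two cases.

Suppose that $B(x,r')$ meets a grain with $s_i>8r'$. By (P2) it meets no other grain, and it misses $H$ if $m=d$. Then an open orthant with vertex $x$ misses $G\cap B(x,r')$. For a tower, take the orthant pointing upwards and away from the axis.

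Suppose instead that all grains meeting $B(x,r')$ have $s_i\le8r'$. Take the part of $B(x,r')$ above the plane of the roof, and add all cells of side at most $8r'$ that meet it. The resulting set lies in $B(x,r)$ and has volume at least $|B(x,r')|/2$. By (P1), $G$ occupies at most a quarter of it. This proves the bound for the complement.

We turn to $|B(x,r)\cap G|$. If $x$ is within $r/2$ of $H$, this volume is at least $cr^d$. Otherwise $x$ lies in a grain of some $Q_i$ with $r<2i^{-2}$, and we claim that
$$|B(x,r)\cap G|\ge c(a_i/s_i)^mr^d.\tag{3.2}$$
If $r\le2\sqrt d\,s_i$, shrink the convex set of (P1) that contains $x$ towards $x$, by the factor $r/(2\sqrt d\,s_i)$. The result lies in $B(x,r)\cap G$ and has the required volume. If $r>2\sqrt d\,s_i$, the cells of $Q_i$ meeting $B(x,r/2)$ lie in $B(x,r)$. Their total volume is at least $|Q_i\cap B(x,r/2)|\ge cr^d$, and (P1) gives (3.2).

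These bounds show that $\underline\theta(x)>0$. If $2^{-k}\le r<2i^{-2}$, then $i\le2^k$ and $a_i/s_i\ge u_k$. This gives the bound on $\omega$.

(b) Within a cell, the nearest core of $Q_i$ is the one meeting that cell. The points of $Q_i$ within distance $r$ of its cores therefore have volume $M_i(r)=|Q_i|\psi(r/s_i)$. Put $M=\sum_iM_i$ and $\delta=r^{1/(2d-1)}$. Then
$$\frac{M(r)}r=\delta\sum_{i\ge9}\phi(i\delta)\longrightarrow2\kappa\quad\text{as }r\to0.\tag{3.3}$$
Each $M_i(r)$ is $o(r)$, so removing finitely many terms does not change the limit.

Let $V_i(r)$ be the volume of the points of $Q_i$ within distance $r$ of the boundary of one of its grains. Fix $k$ and let $W_r=\bigcup_{i>2^k}B(\partial Q_i,r)$. The boundaries of $G$ and $G^u_k$ agree outside the cubes $Q_i$, $i>2^k$. If $z\notin W_r$, the ball $B(z,r)$ either misses all these cubes or lies in the interior of one of them. Hence
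$$\Big||B(\partial G,r)|-|B(\partial G^u_k,r)|-\sum_{i>2^k}V_i(r)\Big|\le2|W_r|.\tag{3.4}$$
For small $r$ we have $|B(\partial Q_i,r)|\le Cr(i^{-2}+r)$. We use this for $i\le r^{-2/3}$. The remaining cubes lie within $Cr^{2/3}$ of $v$. It follows that
$$|W_r|\le C2^{-k}r+Cr^{4/3}.\tag{3.5}$$

It remains to compare $V_i$ with $M_i$. Fix $\alpha\in(0,1)$. If $2da_i\le\alpha r$, then (P3) gives
$$M_i((1-\alpha)r)\le V_i(r)\le M_i((1+\alpha)r).$$
Suppose now that $r/a_i<2d/\alpha$. Dilating and contracting a grain $g$ about the centre of the ball in (P3), we obtain
$$|B(\partial g,r)|\le\big[(1+r/a_i)^d-(1-r/a_i)_+^d\big]|g|\le C_\alpha(r/a_i)|g|.$$
By (P1), $V_i(r)\le C_\alpha r(a_i/s_i)^{m-1}/i$. The same bound holds for $M_i(r)$, since $\psi(t)\le b_mt^m$. The two cases together give
$$\sum_{i>2^k}|V_i(r)-M_i(r)|\le M((1+\alpha)r)-M((1-\alpha)r)+C_\alpha r\sum_{j>k}u_j^{m-1}.$$
Combining this with (3.3)–(3.5), we find
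$$\limsup_{r\to0}\left|\frac{|B(\partial G,r)|}{2r}-L_0(G^u_k)-\kappa\right|\le C2^{-k}+2\alpha\kappa+C_\alpha\sum_{j>k}u_j^{m-1}.$$
Let $k\to\infty$ and then $\alpha\to0$. We conclude that $L_0(G)$ exists, is finite, and equals $\kappa+\lim_kL_0(G^u_k)$. The inequality in (b) follows from the lower semicontinuity of the perimeter. □

**Corollary 3.4.** *Let $w:(0,1]\to(0,1]$ be nondecreasing. The equality $L_0(G)=\mathrm{Per}(G)$ holds for every $G\in\mathcal G_m$ with $\omega\ge w$ near zero if and only if $\sum_kw(2^{-k})^q=\infty$.*

*Proof.* Sufficiency is contained in Theorem 2.1. If the series converges, take
$$u_k=\min\{1/8,\ (w(2^{1-k})/c_*)^{1/m}\}.$$
This sequence satisfies (3.1). By Proposition 3.3, $G^u$ has $\omega\ge w$ near zero and content larger than its perimeter. □

*Remark.* Proposition 2.1(b) of [4] asserts that (2.3) holds whenever the set of non-standard points $T_0=\{x\in\partial G:\underline\theta(x)=0\}$ has Minkowski content zero. The sets $G^u$ are counterexamples. They have $T_0=\emptyset$, but they fail the series test and hence (2.3). The proof in [4] uses one subsequence for all level sets, although the subsequence depends on the level.

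For $m=d=2$, the sets $G^u$ are unions of disjoint squares with summable perimeters and a single accumulation point. By Theorem 4.2(a) below, the consistency claim for the many-many-boxes in [4] therefore also needs an extra hypothesis.

## 4. Lower bounds

### 4.1. Arbitrary estimators

An estimator is any measurable function $\hat L_n$ of the labelled sample. The next theorem shows that none of them can improve the exponent $q$. Its proof is a diagonal argument of the kind familiar from non-estimability results; compare [3, 12]. Here the limiting set must also keep its series divergent.

**Theorem 4.1.** *Let $\Phi:(0,1]\to[0,\infty)$ be nondecreasing, and let*
$$\mathcal S_m(\Phi)=\Big\{G\in\mathcal G_m:\ \sum_k\Phi(\omega(2^{-k}))=\infty\Big\}.$$

*(a) If $\Phi(t)=O(t^q)$ as $t\to0$, then under (2.9) we have $L_n\to L_0(G)$ almost surely and in $L_2$ for every $G\in\mathcal S_m(\Phi)$.*

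*(b) Otherwise, for every sequence of estimators $\hat L_n$ there is a compact $G\in\mathcal S_m(\Phi)$, with no non-standard points, such that*
$$\limsup_{n\to\infty}\mathbb P_G\{|\hat L_n-L_0(G)|\ge\kappa/3\}\ge1/2.\tag{4.1}$$

*Proof.* In case (a), $\Phi(t)\le Ct^q$ on $(0,1]$. Every member of $\mathcal S_m(\Phi)$ then passes the test, and Theorem 3.1 applies.

In case (b), $\Phi$ is positive everywhere. All truncations $G^u_k$ are doubly standard, so they belong to $\mathcal S_m(\Phi)$. If one of them satisfies (4.1), we are done. We may thus assume that every truncation $D$ satisfies
$$\mathbb P_D\{|\hat L_n-L_0(D)|<\kappa/3\}>1/2\quad\text{for all large }n.\tag{4.2}$$

We construct $u$ in stages, starting from $k_0=3$, $n_0=1$ and $\xi_0=1/8$. Since $\limsup_{t\to0}\Phi(t)/t^q=\infty$, at stage $j\ge1$ we can choose $\xi_j>0$ with
$$\xi_j\le\min\{\xi_{j-1},\ 2^{-j}/n_{j-1}\},\qquad\xi_j^{m-1}\le2^{-j}\Phi(c_*\xi_j^m).$$
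Put $k_j=k_{j-1}+\lceil1/\Phi(c_*\xi_j^m)\rceil$, and set $u_k=\xi_j$ for $k_{j-1}<k\le k_j$. This determines the truncation $D_j=G^u_{k_j}$. Choose $n_j>n_{j-1}$ such that the inequality in (4.2) holds for $D=D_j$ and $n=n_j$.

Stage $j$ contributes at most $2^{1-j}$ to $\sum_ku_k^{m-1}$, and at least $1$ to $\sum_k\Phi(c_*u_k^m)$. By Proposition 3.3, the set $G=G^u$ belongs to $\mathcal S_m(\Phi)$ and has no non-standard points.

By (P1), $|G\setminus D_j|\le(4\xi_{j+1})^m\le C2^{-j}/n_j$. So, with probability tending to one, $G$ and $D_j$ give the same labels to $Z_1,\dots,Z_{n_j}$. On the other hand, $L_0(G)-L_0(D_j)\to\kappa$. Together with (4.2), these facts give (4.1) along the sequence $n_j$. □

The same dichotomy holds for the larger class defined by $\sum_k\Phi(\omega_\eta(2^{-k}))=\infty$ for all $\eta>0$. Part (a) has the same proof, and part (b) follows by inclusion.

### 4.2. The smoothing parameter

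A set that fails the test may still be estimated with a suitable $\epsilon_n$. We now determine how large $\epsilon_n$ must be for this to happen for at least one such set. The lower bound in part (a) applies to each individual set.

**Theorem 4.2.** *Assume (2.9), and let $\Sigma=\sum_nn^{-1}\lambda_n^{-q}$.*

*(a) If $\Sigma=\infty$, then for every $G\in\mathcal G_m$,*
$$\liminf_nL_n=\mathrm{Per}(G)\quad\text{almost surely}.$$
*In this case $L_n\to L_0(G)$ in probability if and only if $G$ passes the series test.*

*(b) If $\Sigma<\infty$ and $\lambda_n$ is nondecreasing, there is a set $G\in\mathcal G_m$ with $L_0(G)>\mathrm{Per}(G)$ such that $L_n\to L_0(G)$ almost surely.*

*Proof.* (a) Choose $n_1$ such that $\lambda_n\ge1$ for $n\ge n_1$. Let $n_{k+1}$ be the first $n>n_k$ with $\epsilon_n\le\epsilon_{n_k}/2$. For $n_k\le n<n_{k+1}$ we have $\lambda_n\ge2^{-d}(n/n_k)\lambda_{n_k}$, and so
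$$\sum_{n_k\le n<n_{k+1}}n^{-1}\lambda_n^{-q}\le C\lambda_{n_k}^{-q}.$$
Fix $\gamma\in(0,1)$. The sequences $r_k=\epsilon_{n_k}$ and $t_k=\gamma/\lambda_{n_k}$ then satisfy the hypotheses of Proposition 2.4.

Write $n=n_k$, $r=r_k$ and $t=t_k$, with $k$ large. Let $p(z)$ be the probability that $Z_1$ is counted by $L_n$, given $Z_1=z$. Then
$$2r\,\mathbb EL_n=\int_{B(\partial G,r)}p(z)\,dz.$$
Suppose that $\theta(z,r)<t$. One of $G$ and its complement has volume less than $tb_dr^d$ in $B(z,r)$. If it is the one not containing $z$, then $p(z)\le ntb_dr^d=b_d\gamma$. If it is the one containing $z$, call $z$ *exceptional*.

In a cube of diameter $r$, the exceptional points of $G$ have volume at most $tb_dr^d$. The same holds for the exceptional points outside $G$. Since $B(\partial G,r)$ is covered by $O(r^{1-d})$ such cubes, its exceptional points have volume $O(tr)$. Therefore
$$\mathbb EL_{n_k}\le\frac{|\{z:\theta(z,r_k)\ge t_k\}|}{2r_k}+b_d\gamma L_0(G)+o(1).$$
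Apply Proposition 2.4 and let $\gamma\to0$. We obtain
$$\liminf_n\mathbb EL_n\le\mathrm{Per}(G).\tag{4.3}$$

By Theorem 3.1, $\liminf_nL_n\ge\mathrm{Per}(G)$ almost surely. Fatou's lemma and (4.3) force equality. If $L_n\to L_0(G)$ in probability, they also give $L_0(G)\le\mathrm{Per}(G)$, so $G$ passes the test by (2.1) and Theorem 2.1. The converse is Theorem 3.1.

(b) The sequence $p_k=\lambda_{2^k}^{-q}$ is nonincreasing, and it is summable by Cauchy condensation. Choose $\delta_j>0$ with $\sum_k\min\{p_k,\delta_j\}\le2^{-j}$, and put
$$p_k'=k^{-2}+\sum_{j\ge1}\min\{p_k,\delta_j\}.$$
This sequence is nonincreasing and summable, and $p_k'/p_k\to\infty$. Hence $u_k=\min\{1/8,(p_k')^{1/(m-1)}\}$ satisfies (3.1). Moreover, $\lambda_{2^k}u_k^m\to\infty$, and $u_k^m\ge k^{-4}$ for large $k$.

Let $G=G^u$, so that $L_0(G)>\mathrm{Per}(G)$. Fix $\alpha\in(0,1)$. For large $k$ and $2^k\le n<2^{k+1}$ we have $\alpha\epsilon_n\ge\alpha n^{-1/d}\ge2^{-k}$. Proposition 3.3 then gives $\omega(\alpha\epsilon_n)\ge c_*u_k^m$. So Lemma 3.2 applies with $K=\partial G$, and $L_n\to L_0(G)$ almost surely. □

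For general sets and $n\epsilon_n^d=(\log n)^a$ with $a>0$, the transition occurs at $a=d/(d-1)$. The familiar choice $\epsilon_n=C(\log n/n)^{1/d}$ falls under part (a) in every dimension and for every $C$.

## 5. Final remarks and open problems

*Sets without a Minkowski content.* The implication (a)⇒(b) of Theorem 2.1 does not need the limit $L_0(G)$ to exist. Its proof shows that every bounded set of finite perimeter with $\sum_k\omega(2^{-k})^{1-1/d}=\infty$ has lower Minkowski content equal to its perimeter. We make no claim about the upper content.

*Other shape restrictions.* The exponents $1-1/d$ and $1-1/(d-1)$ are the isoperimetric exponents of a box and of the cross-section of a tower. Planar hypographs were left out because they need no test: when the perimeter is finite, the boundary is a rectifiable Jordan curve, whose length equals both the content and the perimeter. It would be interesting to find the critical exponent for other classes, such as topological balls in dimension $d\ge3$.

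*Other designs.* The proof of Theorem 4.1(b) uses only that sets close in measure generate samples with close distributions. It therefore also applies to labels with independent errors, and to a uniform sample drawn inside $G$. We have not studied what replaces Theorem 4.2 for estimators adapted to those designs.

## References

[1] L. Ambrosio, A. Colesanti and E. Villa, Outer Minkowski content for some classes of closed sets. *Math. Ann.* **342** (2008) 727–748.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press (2000).

[3] A. Cholaquidis, L. Moreno and B. Pateiro-López, On standardness: estimation of the standardness constant and decidability aspects. arXiv:2306.16295.

[4] A. Cuevas, R. Fraiman and L. Györfi, Towards a universally consistent estimator of the Minkowski content. *ESAIM: PS* **17** (2013) 359–369.

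[5] A. Cuevas, R. Fraiman and A. Rodríguez-Casal, A nonparametric approach to the estimation of lengths and surface areas. *Ann. Stat.* **35** (2007) 1031–1051.

[6] E.B. Davies, *Heat Kernels and Spectral Theory.* Cambridge University Press (1989).

[7] H. Federer, *Geometric Measure Theory.* Springer, New York (1969).

[8] R.L. Frank and S. Larson, Two consequences of Davies's Hardy inequality. arXiv:2011.11830.

[9] N. García Trillos, D. Slepčev and J. von Brecht, Estimating perimeter using graph cuts. *Adv. Appl. Probab.* **49** (2017) 1067–1090.

[10] M. Kiderlen and J. Rataj, On the (outer) Minkowski content with lower-dimensional structuring element. arXiv:2504.03339.

[11] M.L. Lapidus and C. Pomerance, The Riemann zeta-function and the one-dimensional Weyl–Berry conjecture for fractal drums. *Proc. London Math. Soc.* **66** (1993) 41–69.

[12] L. Le Cam and L. Schwartz, A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Stat.* **31** (1960) 140–150.

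[13] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press (2012).
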